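\documentclass[leqno, 11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\res}{{\restriction}}
\newcommand{\Base}{\mathit{S5BKE}^{45}}

\begin{document}

\title{Implicit definitions of knowledge from\\ introspective belief and evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the systems of modal axioms that define knowledge implicitly in terms of belief and evidence. Belief is the consistent and introspective ($KD45$) belief of a single agent, and evidence is the $S5$-modality of Lewitzka and Pinto. The main theorem applies to any finite set of new connectives respecting propositional identity. A logic defines them implicitly if and only if it has the finite model property and, in its finite models, each connective is given by a fixed formula built from evidence, the $S5$-knowledge induced by belief, and the proposition \textit{`all beliefs of the agent are true'}. Consequently, each such set of connectives has only finitely many weakest implicit definitions, and all its implicit definitions are finitely axiomatizable and decidable. If knowledge is a normal, factive operator implying belief, and the additional axioms do not mention evidence, then there are exactly three weakest definitions: true belief, $S5$-knowledge, and a symmetric notion without positive introspection. This extends results of Halpern, Samet and Segev on particular systems to a classification. Once either introspection axiom for belief is dropped, no finite list of weakest definitions from belief and evidence exists.
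\end{abstract}

\section{Introduction}

The purpose of this article is to find all the ways in which propositional modal axioms can fix the meaning of \textit{knowledge}, once introspective \textit{belief} and \textit{evidence} are given.

Lewitzka and Pinto \cite{lewpin} combine these three concepts in a logic $\mathit{S5BKE}$. Evidence $\square$ is an $S5$-modality, what is evident is known ($K$), and what is known is true and believed ($B$). Their system is meant as a base to which stronger axioms can be added, and their semantics is designed to keep strong forms of knowledge from collapsing into evidence. Now, the equivalence $K\varphi\leftrightarrow\square\varphi$ is only the crudest way in which knowledge can lose its independence. Even if no equivalence of this kind is derivable, the models of the axioms may obey the principle
\begin{equation}\label{principle}
\text{same propositions, evidence and belief }\Longrightarrow\text{ same knowledge.}
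\end{equation}
We then say that the axioms \textit{determine} knowledge, or define it implicitly. Which axioms have this effect? And which concepts of knowledge arise in this way? If knowledge is regarded as primitive, these questions ask for all forms of collapse. If one seeks an analysis of knowledge, as many have done since Gettier \cite{get}, they ask for all analyses that these means permit.

The closest earlier work is due to Halpern, Samet and Segev \cite{hss1, hss2}, from whom we take the notion of implicit definability. They assume that belief satisfies $KD45$ and is linked to knowledge by $K\varphi\rightarrow B\varphi$ and $B\varphi\rightarrow KB\varphi$. They show that $S5$-knowledge is then defined implicitly but not explicitly, so the direct analogue of Beth's theorem fails for modalities. They also show that $S4.4$ and weaker logics of knowledge give no implicit definition. Related results on $S5$-knowledge are found in \cite{krasac, zho}. These works examine particular systems of axioms. We consider all systems at once. A priori, such a system may be infinite or Kripke incomplete, and it may have no interesting finite models.\\

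We keep the assumption that belief is consistent and introspective. The worlds of a frame then fall into \textit{cells}, within which the agent has the same beliefs. Let $H\varphi$ say that $\varphi$ holds throughout the present cell; this is the $S5$-knowledge of \cite{hss2}. Let the constant $\alpha$ say that all beliefs of the agent are true. Belief is recovered by
\begin{equation}\label{ms}
B\varphi\leftrightarrow H(\alpha\rightarrow\varphi),
\end{equation}
in the manner of Moses and Shoham \cite{mossho}. Both $H$ and $\alpha$ can be defined implicitly from belief. Our main result says that nothing beyond $\square$, $H$ and $\alpha$ can. Let $\varSigma$ be a finite set of connectives, of any arities and not necessarily normal or monotonic, which respect propositional identity. We prove the following.

\begin{itemize}
\item A logic determines $\varSigma$ iff it has the finite model property and each connective of $\varSigma$ is given, in all finite models, by one formula in $\square$, $H$ and $\alpha$. That formula then computes the connective on the ultrafilters of every model (Theorem \ref{main}).
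\item Every logic that determines $\varSigma$ is finitely axiomatizable and decidable (Theorem \ref{finax}). There is a finite list of logics such that a logic determines $\varSigma$ iff it contains one of them (Corollary \ref{list}).
\item Suppose $\mathit{S5BKE}$ with introspective belief is extended by axioms that do not mention evidence. Then there are exactly three weakest ways to determine knowledge (Theorem \ref{three}). With positive introspection for knowledge, only true belief and $S5$-knowledge remain. With the principle $B\varphi\rightarrow BK\varphi$ of Lenzen \cite{len} and Stalnaker \cite{sta}, only true belief remains (Corollary \ref{two}).
\end{itemize}

Each of the two introspection axioms for belief is needed for the finite list, already when $\varSigma=\{K\}$ (Theorem \ref{sharp}).

The main step is to show that (\ref{principle}) forces every finitely generated model to be finite. By Beth's theorem, a determined connective is first-order definable in the algebra of propositions, an observation familiar from the study of implicit connectives \cite{caicig, cai}. We combine it with the method of Feferman and Vaught \cite{fefvau} to find, in an ultrapower, propositions that no term can split into smaller states of belief. If there were too many of them, two could be exchanged by an automorphism that preserves belief but not the new connectives.

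\section{Language and calculus}

Throughout, $\varSigma$ is a finite set of connectives of finite arities, constants included. The set $Fm(\varSigma)$ of formulas is generated from variables $x_1,x_2,\dots$ by $\bot,\neg,\rightarrow$, the operators $\square$ and $B$, and the members of $\varSigma$. For a unary operator $O$, we write $\hat O$ for its dual $\neg O\neg$. As in \cite{lewpin}, propositional identity is given by $\varphi\equiv\psi:=\square(\varphi\leftrightarrow\psi)$. We consider the following axiom schemes:

\begin{enumerate}
\item all classical tautologies
\item $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$, \ $\square\varphi\rightarrow\varphi$, \ $\square\varphi\rightarrow\square\square\varphi$, \ $\neg\square\varphi\rightarrow\square\neg\square\varphi$
\item $\square\varphi\rightarrow B\varphi$
\item $B(\varphi\rightarrow\psi)\rightarrow(B\varphi\rightarrow B\psi)$, \ $\neg B\bot$
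\item $B\varphi\rightarrow BB\varphi$, \ $\neg B\varphi\rightarrow B\neg B\varphi$ (introspection)
\item $\bigwedge_{i\le k}(\varphi_i\equiv\psi_i)\rightarrow \big(f(\varphi_1,\dots,\varphi_k)\equiv f(\psi_1,\dots,\psi_k)\big)$, for each $k$-ary $f\in\varSigma$
\end{enumerate}

\begin{definition}
A $\varSigma$-logic, or simply a logic, is a set $L\subseteq Fm(\varSigma)$ that contains (i)--(vi) and is closed under modus ponens, substitution and the rule $\varphi/\square\varphi$.\footnote{In \cite{lewpin}, necessitation is applied to axioms only. In the presence of (ii), this yields the same theorems.} The least logic containing $L\cup\varGamma$ is denoted by $L+\varGamma$. By $\Base$ we mean the least $\{K\}$-logic containing
\begin{equation*}
K\varphi\rightarrow\varphi,\quad K\varphi\rightarrow B\varphi,\quad \square\varphi\rightarrow K\varphi,\quad K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi).
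\end{equation*}
\end{definition}

Scheme (vi) for $K$ is an instance of the Substitution Principle of \cite{lewpin}. So $\Base$ is just $\mathit{S5BKE}$ extended by (v). The next definition follows \cite{hss1}; it is a form of Belnap's uniqueness condition \cite{bel}.

\begin{definition}\label{det}
Let $\varSigma'=\{f'\mid f\in\varSigma\}$ be a disjoint copy of $\varSigma$, and let $L'$ be the corresponding copy of the $\varSigma$-logic $L$. We say that $L$ determines $\varSigma$ if, for every $f\in\varSigma$, the formula
\begin{equation*}
f(x_1,\dots,x_k)\leftrightarrow f'(x_1,\dots,x_k)
\end{equation*}
belongs to the least $(\varSigma\cup\varSigma')$-logic containing $L\cup L'$.
\end{definition}

If $L$ determines $\varSigma$, then so does every $\varSigma$-logic containing $L$. Since derivations are finite, so does some finitely axiomatizable logic contained in $L$.

\section{Semantics}

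We use the algebraic models of \cite{lewpin}. As we are concerned with validity only, the designated ultrafilter is omitted.

\begin{definition}
A belief algebra is a Boolean algebra $\mathcal{A}$ with an operator $B$ such that
\begin{equation*}
B1=1,\quad B0=0,\quad B(a\wedge b)=Ba\wedge Bb,\quad Ba\le BBa,\quad \neg Ba\le B\neg Ba.
\end{equation*}
An element $c$ is central if $Bc=c$, and $Z(\mathcal{A})$ is the set of central elements. An element $a$ is null if $\hat Ba=0$.

A model $\mathcal{M}$ is a belief algebra with $0\neq 1$, called the belief reduct of $\mathcal{M}$, expanded by an operation for each $f\in\varSigma$ and by the operation $\square$ with $\square 1=1$ and $\square a=0$ for $a\neq 1$. A formula is valid in $\mathcal{M}$ if it has value $1$ under all assignments. An $L$-model is a model in which all formulas of $L$ are valid.
\end{definition}

The formulas valid in a model form a logic. The $L$-models form a first-order axiomatizable class that is closed under submodels. We say that $L$ has the \textit{finite model property} if it contains every formula valid in all finite $L$-models.

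\begin{lemma}\label{basic}
Let $L$ be a logic.
\begin{enumerate}
\item $\varphi\in L$ iff $\varphi$ is valid in all $L$-models.
\item $L$ determines $\varSigma$ iff any two $L$-models with the same belief reduct are equal. In that case, every isomorphism between the belief reducts of two $L$-models is an isomorphism of the models.
\item Let $\mathcal{C}$ be a class of models, and let $\mathcal{M}$ validate all formulas valid in $\mathcal{C}$. Then $\mathcal{M}$ embeds into an ultraproduct of members of $\mathcal{C}$. If $\mathcal{M}$ is finite, it embeds into a member of $\mathcal{C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The construction of \cite{lewpin} applies. If $\varphi\notin L$, extend $L\cup\{\neg\varphi\}$ to a maximal consistent set $\varPhi$, and identify $\psi$ with $\chi$ when $(\psi\equiv\chi)\in\varPhi$. By the axioms, in particular by (vi), this is a congruence and the quotient is a model. It validates $L$, because $L$ is closed under substitution and $\square\psi\in\varPhi$ for all $\psi\in L$. The class of $\varphi$ is not $1$.

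(ii) A model of the joint logic of Definition \ref{det} amounts to a pair of $L$-models with the same belief reduct. So the first claim follows from (i). For the second, transport the operations along the given isomorphism.

(iii) The formula $\psi\equiv\chi$ has value $1$ if $\psi$ and $\chi$ have equal values, and value $0$ otherwise. Hence every universal first-order sentence expresses the validity of a formula. So $\mathcal{M}$ satisfies the universal theory of $\mathcal{C}$, and every finite part of its diagram is realized in a member of $\mathcal{C}$. Both claims follow.
\end{proof}

The usual reduction laws of $KD45$ (see, e.g.\ \cite{chazak}) have the following algebraic form.

\begin{fact}\label{centre}
In a belief algebra $\mathcal{A}$, the null elements form an ideal, and $Z(\mathcal{A})$ is a Boolean subalgebra containing all elements $Ba$ and $\hat Ba$. For central $c$,
\begin{equation*}
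B(a\wedge c)=Ba\wedge c\quad\text{and}\quad \hat B(a\wedge c)=\hat Ba\wedge c.
\end{equation*}
Hence the elements below $c$ form a belief algebra $\mathcal{A}\res c$, and $a\mapsto(a\wedge c,a\wedge\neg c)$ is an isomorphism from $\mathcal{A}$ onto $\mathcal{A}\res c\times\mathcal{A}\res\neg c$.
\end{fact}

\begin{definition}
A belief frame is a non-empty set $W$ of worlds with a partition into cells and a set $\alpha\subseteq W$ that meets every cell. Worlds in $\alpha$ are called accurate, the others inaccurate. We put $wR_Bv$ iff $v$ is an accurate world in the cell of $w$. For $X\subseteq W$, $HX$ is the union of the cells contained in $X$, and $BX:=H((W\smallsetminus\alpha)\cup X)$. Finally, $\square X=W$ if $X=W$, and $\square X=\varnothing$ otherwise.

An $H$-formula is a formula built from variables and $\alpha$ by the classical connectives, $H$ and $\square$.
\end{definition}

The relations $R_B$ are exactly the serial, transitive and Euclidean relations. Let $\mathcal{A}$ be a belief algebra with $0\neq1$. The worlds of its \textit{ultrafilter frame} are the ultrafilters of $\mathcal{A}$. The cells are the sets $W_y:=\{U\mid y\subseteq U\}$, where $y$ is an ultrafilter of $Z(\mathcal{A})$. A world is accurate iff it contains no null element.

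\begin{lemma}\label{ultra}
$\hat Ba\in y$ iff $a$ belongs to some accurate world of $W_y$. In particular, the ultrafilter frame is a belief frame.
\end{lemma}

\begin{proof}
The element $a\wedge\neg\hat Ba$ is null, so an accurate world containing $a$ contains $\hat Ba$. Conversely, let $\hat Ba\in y$. For $c\in y$ we have $\hat B(a\wedge c)=\hat Ba\wedge c\neq0$, so $a\wedge c$ is not null. Hence some ultrafilter contains $a$, all members of $y$ and the complements of all null elements. For the last claim, take $a=1$.
\end{proof}

We identify a finite belief algebra with the powerset algebra of its ultrafilter frame. The worlds are then the atoms, the cells are the atoms of $Z(\mathcal{A})$, and an atom is accurate iff it is not null. Note that, in a finite belief algebra,
\begin{equation}\label{intrinsic}
\begin{split}
&Ha\text{ is the greatest central element below }a,\\
&\alpha\text{ is the least element }a\text{ with }Ba=1.
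\end{split}
\end{equation}
In an infinite algebra such elements need not exist.

\begin{definition}
Let $X_1,\dots,X_k$ be subsets of a belief frame. The colour of a world $w$ is $\{i\mid w\in X_i\}$. Its state consists of its colour and the information whether it is accurate. The type of a cell is the set of the states of its worlds. The description of $w$ consists of the state of $w$, the type of its cell, and the set of the types of all cells of the frame.
\end{definition}

In an ultrafilter frame, a tuple $\bar a=(a_1,\dots,a_k)$ of elements stands for the sets $X_i=\{U\mid a_i\in U\}$. There are $2^{k+1}$ states and at most $t(k):=2^{2^{k+1}}$ types.

\begin{lemma}\label{descr}
Every description is expressed by an $H$-formula in $x_1,\dots,x_k$. Two worlds with the same description, in possibly different frames, satisfy the same $H$-formulas in $x_1,\dots,x_k$. Hence there are only finitely many such formulas, up to equivalence on belief frames.
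\end{lemma}

\begin{proof}
A state is expressed by a conjunction $\sigma$ of possibly negated variables and $\alpha$ or $\neg\alpha$. A type is expressed by a conjunction $\tau$ of possibly negated formulas $\hat H\sigma$, and a set of types by a conjunction of possibly negated formulas $\neg\square\neg\tau$. If two worlds have the same description, then the same descriptions occur in their cells, and the same descriptions occur in their frames. So the second claim follows by induction on formulas.
\end{proof}

\section{Finiteness}

We need two standard results of model theory (see \cite{hod}, and \cite{fefvau} for products). In first-order formulas about belief algebras, operations are represented by their graphs. We write $(\mathcal{A},\bar a)\sim_q(\mathcal{A}',\bar a')$ if the two tuples satisfy the same formulas of quantifier rank at most $q$.

\begin{fact}\label{mt}
\begin{enumerate}
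\item (Beth) Let $T$ be a first-order theory and $\sigma$ a part of its signature. If any two models of $T$ with the same $\sigma$-reduct are equal, then every formula is equivalent modulo $T$ to a $\sigma$-formula.
\item For fixed $q$ and a fixed length of tuples, $\sim_q$ has finitely many classes. The $\sim_q$-class of a finite direct product of belief algebras with distinguished tuples depends only on the $\sim_q$-classes of the factors.\footnote{Play the Ehrenfeucht--Fra\"iss\'e game separately in each factor.}
\end{enumerate}
\end{fact}

For the rest of this section, $L$ is a logic that determines $\varSigma$. The first lemma isolates single cells.

\begin{lemma}\label{isolate}
Let $\mathcal{M}$ be an $L$-model generated by a finite tuple $\bar a$, and let $c_1,\dots,c_m$ be pairwise disjoint non-zero central elements. Then there is an $L$-model $\mathcal{N}\supseteq\mathcal{M}$, generated by $\bar a$ and elements $e_1\le c_1,\dots,e_m\le c_m$, such that each $e_i$ is an atom of $Z(\mathcal{N})$.
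\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the belief reduct of $\mathcal{M}$. By Lemma \ref{basic}(ii) and Fact \ref{mt}(i), the graph of each term $t$ of the full language is defined in all $L$-models by a formula $\theta_t$ of the language of belief algebras.

Fix $q$. By the $q$-class of a non-zero central element $u$ we mean the $\sim_q$-class of $(\mathcal{A}\res u,\bar a\wedge u,0,u)$. For each $i$, choose a non-zero central $e_i^q\le c_i$ for which the finite set of $q$-classes occurring below $e_i^q$ is minimal. Then exactly the same $q$-classes occur below every non-zero central $u\le e_i^q$. Put $\bar e^q=(e_1^q,\dots,e_m^q)$.\\

\noindent\textit{Claim. If $\theta_t$ has rank at most $q$, then $d:=t(\bar a,\bar e^q)$ is not a central element with $0<d<e_i^q$.}\\

Suppose it is. Choose non-zero central elements $u\le d$ and $v\le e_i^q\wedge\neg d$ of the same $q$-class, and put $d':=(d\wedge\neg u)\vee v$. By Fact \ref{centre},
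\begin{equation*}
\mathcal{A}\cong\mathcal{A}\res u\times\mathcal{A}\res v\times\mathcal{A}\res\neg(u\vee v).
\end{equation*}
In the first two factors, the components of $e_i^q$ are $(1,1)$ and those of the other $e_j^q$ are $(0,0)$. Those of $d$ are $(1,0)$, and those of $d'$ are $(0,1)$. Thus the first factor of $(\mathcal{A},\bar a,\bar e^q,d)$ is $\sim_q$-equivalent to the second factor of $(\mathcal{A},\bar a,\bar e^q,d')$, and its second factor to the first. The third factors are equal. By Fact \ref{mt}(ii),
\begin{equation*}
(\mathcal{A},\bar a,\bar e^q,d)\sim_q(\mathcal{A},\bar a,\bar e^q,d').
\end{equation*}
So $\theta_t(\bar a,\bar e^q,d')$ holds, that is, $d'=d$. But $u\le d$ and $u\wedge d'=0$. This proves the Claim.

Now form an ultrapower of $\mathcal{M}$ by a non-principal ultrafilter on $\mathbb{N}$, and identify $\mathcal{M}$ with its diagonal image. Let $e_i$ be the class of the sequence $(e_i^q)_{q\in\mathbb{N}}$. It is central, non-zero and below $c_i$. Let $\mathcal{N}$ be the submodel generated by $\bar a$ and $\bar e=(e_1,\dots,e_m)$. If some $t(\bar a,\bar e)$ were central and strictly between $0$ and $e_i$, then by \L o\'s's theorem $t(\bar a,\bar e^q)$ would be central and strictly between $0$ and $e_i^q$ for arbitrarily large $q$. This contradicts the Claim.
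\end{proof}

\begin{lemma}\label{cell}
Let $\mathcal{N}$ be an $L$-model generated by a finite tuple $\bar a$ and finitely many central elements, and let $e$ be an atom of $Z(\mathcal{N})$. Then the belief algebra $\mathcal{N}\res e$ is finite. Its frame is a single cell in which distinct worlds have distinct states with respect to $\bar a\wedge e$.
\end{lemma}

\begin{proof}
For $b\le e$ we have $\hat Bb=0$ if $b$ is null, and $\hat Bb=e$ otherwise. Let $z$ be an atom of the Boolean subalgebra of $\mathcal{N}\res e$ generated by $\bar a\wedge e$. Call $u\le z$ \textit{homogeneous} if $u$ is null or if no non-zero element below $u$ is null.

Let $u$ be homogeneous, and let $g$ be an automorphism of the Boolean algebra of elements below $u$. Then
\begin{equation*}
h(b):=g(b\wedge u)\vee(b\wedge\neg u)
\end{equation*}
defines a Boolean automorphism of $\mathcal{N}$. It fixes $\bar a$ and all central elements, since each of these meets $u$ in $0$ or $u$. By homogeneity, $\hat Bg(b\wedge u)=\hat B(b\wedge u)$. Hence $\hat Bh(b)=\hat Bb=h(\hat Bb)$. By Lemma \ref{basic}(ii), $h$ is an automorphism of the model $\mathcal{N}$. It fixes the generators, so $h$ and $g$ are identity maps.

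The model $\mathcal{N}$ is countable. A countable Boolean algebra with more than two elements has a non-trivial automorphism: either two atoms can be exchanged, or it has a countable atomless, hence free, direct factor. Therefore every homogeneous element is $0$ or an atom. It follows that there is at most one non-zero null element below $z$. Let $u$ be this element, or $0$ if there is none. Then $u$ and $z\wedge\neg u$ are homogeneous. So $z$ is the join of at most one null atom and at most one non-null atom.
\end{proof}

\begin{theorem}[Finiteness]\label{finite}
If $L$ determines $\varSigma$, then every $L$-model generated by $k$ elements is finite and has at most $2^{k+1}t(k)$ atoms. In particular, $L$ has the finite model property.
\end{theorem}

\begin{proof}
Let $\mathcal{M}$ be generated by $\bar a=(a_1,\dots,a_k)$. Suppose there are $m>t(k)$ pairwise disjoint non-zero central elements $c_1,\dots,c_m$. Take $\mathcal{N}$ and $e_1,\dots,e_m$ from Lemma \ref{isolate}. By Lemma \ref{cell}, each $(\mathcal{N}\res e_i,\bar a\wedge e_i)$ is determined up to isomorphism by the type of its cell. So two of these structures, with indices $i\neq j$, are isomorphic. Exchanging these two direct factors gives an automorphism $h$ of the belief reduct of $\mathcal{N}$ with $h(\bar a)=\bar a$ and $h(e_i)=e_j$. By Lemma \ref{basic}(ii), $h$ is an automorphism of $\mathcal{N}$, so it fixes $\mathcal{M}$ pointwise. Then
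\begin{equation*}
e_j=h(e_i)\le h(c_i)=c_i,
\end{equation*}
which contradicts $0\neq e_j\le c_j$.

Thus $Z(\mathcal{M})$ is finite and has at most $t(k)$ atoms. By Lemma \ref{cell}, applied now to $\mathcal{M}$, each of them is a join of at most $2^{k+1}$ atoms of $\mathcal{M}$. Finally, a formula outside $L$ fails in some $L$-model, and hence in a finitely generated one.
\end{proof}

\section{Definability}

\begin{theorem}[Definability]\label{main}
For a $\varSigma$-logic $L$, the following are equivalent.
\begin{itemize}
\item[(a)] $L$ determines $\varSigma$.
\item[(b)] $L$ has the finite model property, and for each $k$-ary $f\in\varSigma$ there is an $H$-formula $\delta_f(x_1,\dots,x_k)$ such that $f(\bar a)=\delta_f(\bar a)$ holds for all $\bar a$ in all finite $L$-models.
\item[(c)] For each $k$-ary $f\in\varSigma$ there is an $H$-formula $\delta_f(x_1,\dots,x_k)$ such that, in every $L$-model and for all tuples $\bar a$ and ultrafilters $U$,
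\begin{equation*}
f(\bar a)\in U\Leftrightarrow\delta_f(\bar a)\text{ holds at }U\text{ in the ultrafilter frame.}
\end{equation*}
\end{itemize}
Any formulas $\delta_f$ that serve for (b) also serve for (c).
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The finite model property is given by Theorem \ref{finite}. Let $\bar a$ be a $k$-tuple in a finite $L$-model $\mathcal{M}$. Let $\mathcal{D}$ be the least submodel that contains $\bar a$ and $\alpha$ and is closed under $H$. By (\ref{intrinsic}), $H$ and $\alpha$ have the same meaning in $\mathcal{D}$ as in $\mathcal{M}$. So by Lemma \ref{descr}, every world of $\mathcal{M}$ has the same description as the atom of $\mathcal{D}$ above it.

An automorphism of the belief reduct of $\mathcal{D}$ preserves $\varSigma$ by Lemma \ref{basic}(ii), and it preserves $H$ and $\alpha$ by (\ref{intrinsic}). If it fixes $\bar a$, it is therefore the identity. Hence no two worlds in one cell of $\mathcal{D}$ have the same state, for they could be exchanged. Then no two cells have the same type, for the same reason. So every description occurs at most once in $\mathcal{D}$.

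Now let $w$ and $w'$ be worlds of finite $L$-models $\mathcal{M}$ and $\mathcal{M}'$ that have the same description with respect to $\bar a$ and $\bar a'$. Then the same descriptions occur in the corresponding submodels $\mathcal{D}$ and $\mathcal{D}'$, once each. Matching them gives an isomorphism of belief frames that takes $\bar a$ to $\bar a'$, and the atom above $w$ to the atom above $w'$. By Lemma \ref{basic}(ii), it takes $f(\bar a)$ to $f(\bar a')$. Thus $w\in f(\bar a)$ iff $w'\in f(\bar a')$. We let $\delta_f$ be the disjunction of the formulas expressing those descriptions that belong to some world $w\in f(\bar a)$, for some $\bar a$ in some finite $L$-model.\\

(b)$\Rightarrow$(c). Fix an $L$-model $\mathcal{M}$, a tuple $\bar a$ and an ultrafilter $U_0$. It is enough to find a finite submodel $\mathcal{N}$ containing $\bar a$ such that the atom $s_0$ of $\mathcal{N}$ lying in $U_0$ has the same description as $U_0$. Indeed, $f(\bar a)\in U_0$ iff $s_0\le f(\bar a)$. By (b), this holds iff $\delta_f(\bar a)$ is true at $s_0$, and then Lemma \ref{descr} applies.

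By Lemma \ref{basic}(iii), we may assume that $\mathcal{M}$ is a submodel of an ultraproduct $\mathcal{M}^+$ of finite $L$-models. The factors carry $H$ and $\alpha$, and so does $\mathcal{M}^+$. By \L o\'s's theorem, $\mathcal{M}^+$ satisfies (\ref{ms}) and all equations $f=\delta_f$. Moreover, $\hat H$ preserves finite joins, takes central values, and satisfies $\hat H(b\wedge c)=\hat Hb\wedge c$ for central $c$.

Call a Boolean subalgebra of $\mathcal{M}^+$ \textit{closed} if it contains $\alpha$ and is closed under $\hat H$. Closed subalgebras are submodels. Every finite set lies in a finite closed subalgebra: take the Boolean subalgebra generated by all $z$ and $\hat Hz$, where $z$ ranges over the atoms of the Boolean subalgebra generated by the set and $\alpha$.

For every ultrafilter $y$ of $Z(\mathcal{M})$ we make three choices.
\begin{itemize}
\item Select one inaccurate world of $W_y$ of each colour for which there is one. Select also $U_0$, if it is an inaccurate world of $W_y$. Let $u_y$ be a null element of $\mathcal{M}$ that belongs to all selected worlds.
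\item Let $Q_y$ be a finite closed subalgebra of $\mathcal{M}^+$ containing $\bar a$ and $u_y$.
\item Let $c_y\in y$ be disjoint from every $b\in Q_y$ that is disjoint from some member of $y$. This is possible as $Q_y$ is finite.
\end{itemize}
By compactness of the Stone space of $Z(\mathcal{M})$, there are distinct $y_1,\dots,y_n$ with $c_{y_1}\vee\dots\vee c_{y_n}=1$. We enlarge this list so that the cells $W_{y_i}$ include the cell of $U_0$ and a cell of every type occurring in the ultrafilter frame. There is a partition of $1$ into central elements $c_1,\dots,c_n$ of $\mathcal{M}$ with $c_i\in y_i$ and $c_i\le c_{y_i}$. To obtain it, choose pairwise disjoint $d_i\in y_i$ below $c_{y_i}$ and distribute the complement of their join among the $c_{y_i}$. Put
\begin{equation*}
Q:=\{(b_1\wedge c_1)\vee\dots\vee(b_n\wedge c_n)\mid b_i\in Q_{y_i}\}.
\end{equation*}
This is a finite closed subalgebra of $\mathcal{M}^+$. So $\mathcal{N}:=Q\cap\mathcal{M}$ is a finite submodel of $\mathcal{M}$. It contains $\bar a$ and all $c_i$ and $u_{y_i}\wedge c_i$.

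Let $s\le c_i$ be a non-zero element of $\mathcal{N}$, say $s=b\wedge c_i$ with $b\in Q_{y_i}$. If $s$ were disjoint from a member of $y_i$, then so would be $b$, and we would get $s\le b\wedge c_{y_i}=0$. Hence
\begin{equation}\label{meets}
s\text{ belongs to some world of }W_{y_i}.
\end{equation}
In particular, every non-zero central element of $\mathcal{N}$ below $c_i$ lies in $y_i$. So the $c_i$ are the cells of $\mathcal{N}$.

For $U\in W_{y_i}$, let $\pi(U)\le c_i$ be the atom of $\mathcal{N}$ in $U$. It has the colour of $U$. If $U$ is accurate, then so is $\pi(U)$. If $U$ is a selected inaccurate world, then $\pi(U)\le u_{y_i}\wedge c_i$ is inaccurate. So every state occurring in $W_{y_i}$ occurs in $c_i$. Conversely, let $s\le c_i$ be an atom of $\mathcal{N}$. If $s$ is null, then the world given by (\ref{meets}) is inaccurate. If $s$ is not null, then $\hat Bs=c_i\in y_i$, and by Lemma \ref{ultra} some accurate world of $W_{y_i}$ contains $s$. Thus $c_i$ and $W_{y_i}$ have the same type. Moreover, $s_0=\pi(U_0)$ has the state of $U_0$. By the choice of the list $y_1,\dots,y_n$, their descriptions agree.\\

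(c)$\Rightarrow$(a). The ultrafilter frame depends on the belief reduct only, and an element is determined by the ultrafilters containing it. Apply Lemma \ref{basic}(ii).
\end{proof}

\begin{remark}[The vocabulary is exact]
Let $L_H$ be the $\{H,\alpha\}$-logic given by the $S5$-axioms for $H$, $\square\varphi\rightarrow H\varphi$ and (\ref{ms}). In its models, the fixed points of $H$ are the central elements, and $Ba=1$ iff $\alpha\le a$. So (\ref{intrinsic}) holds, and $L_H$ determines $H$ and $\alpha$. Thus every $H$-formula yields a connective that is determined jointly with $H$ and $\alpha$. Conversely, if $L$ contains $L_H$ and determines a set $\varSigma\supseteq\{H,\alpha\}$, then by (b) it contains the explicit definitions $f(\bar x)\leftrightarrow\delta_f(\bar x)$. So adding $H$ and $\alpha$ to belief and evidence removes the gap between implicit and explicit definability found in \cite{hss2}.
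\end{remark}

For the next result we use well-quasi-orders, as Fine \cite{fin} did for the extensions of $S4.3$. Order $\mathbb{N}^3$ componentwise. By the lemmas of Dickson and Higman \cite{hig}, every infinite sequence of finite multisets over $\mathbb{N}^3$ has an infinite subsequence in which each multiset maps injectively into every later one, each element going to a greater or equal element. The upward closed subsets of $\mathbb{N}^3$ contain no infinite antichain \cite{mac} and, by Dickson's lemma, no infinite strictly ascending chain. So in every infinite sequence of such sets, some set contains a later one.

\begin{theorem}\label{finax}
Every logic that determines $\varSigma$ is finitely axiomatizable and decidable.
\end{theorem}

\begin{proof}
Suppose $L$ determines $\varSigma$ and is not finitely axiomatizable. Then $L$ contains a chain $L_0\subsetneq L_1\subsetneq\cdots$ of finitely axiomatizable logics that determine $\varSigma$. By Theorem \ref{finite}, there are finite $L_n$-models $\mathcal{M}_n$ that are not $L_{n+1}$-models. In all of them, the connectives are given by the formulas $\delta_f$ belonging to $L_0$.

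The \textit{shape} of a cell with $p$ accurate and $r$ inaccurate worlds is $(p,r,\varepsilon)$, where $\varepsilon=1$ if $r=0$, and $\varepsilon=0$ otherwise. A cell can be mapped onto any cell of smaller or equal shape so that accuracy and inaccuracy are preserved. Apply the two facts above, first to the multisets of shapes of the $\mathcal{M}_n$ and then to their upward closures. We get $i<j$ with the following properties: the cells of $\mathcal{M}_i$ can be matched with distinct cells of $\mathcal{M}_j$ of greater or equal shape, and every shape in $\mathcal{M}_j$ lies above some shape in $\mathcal{M}_i$.

Hence there is a surjection from the frame of $\mathcal{M}_j$ to that of $\mathcal{M}_i$ that maps cells onto cells and preserves accuracy and inaccuracy. Taking preimages is a Boolean embedding that preserves $\square$, $H$ and $\alpha$, and so also $B$ and all $\delta_f$. Thus $\mathcal{M}_i$ embeds into $\mathcal{M}_j$ and validates $L_j\supseteq L_{i+1}$, a contradiction.

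Finally, a formula in $k$ variables belongs to $L$ iff it is valid in all $L$-models with at most $2^{k+1}t(k)$ atoms. Given finitely many axioms, these models can be listed effectively.
\end{proof}

\begin{corollary}\label{list}
For each $\varSigma$ there are finitely many finitely axiomatizable logics such that a $\varSigma$-logic determines $\varSigma$ iff it contains one of them.
\end{corollary}

\begin{proof}
By Lemma \ref{descr}, there are only finitely many families $\delta=(\delta_f)_{f\in\varSigma}$ up to equivalence. Call a finite model a $\delta$-model if each $f$ is given by $\delta_f$, evaluated in the frame of that model. Let $\mathcal{C}_\delta$ be the class of finite models all of whose submodels are $\delta$-models, and let $L_\delta$ be the logic of $\mathcal{C}_\delta$. By Lemma \ref{basic}(iii), every finite $L_\delta$-model is a $\delta$-model. So $L_\delta$ satisfies (b) of Theorem \ref{main}. It therefore determines $\varSigma$ and is finitely axiomatizable. Conversely, if $L$ satisfies (b) with the family $\delta$, then its finite models belong to $\mathcal{C}_\delta$, whence $L_\delta\subseteq L$.
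\end{proof}

\section{Knowledge}

We return to $\varSigma=\{K\}$. The results above apply to all extensions of $\Base$, including the one given by the collapse $K\varphi\leftrightarrow\square\varphi$. We now compute the list in the setting of \cite{hss2}, where the additional axioms speak about knowledge and belief only. Let $L_{tb}$, $L_{S5}$ and $L_{sym}$ be the extensions of $\Base$ by the following schemes:
\begin{itemize}
\item[] $L_{tb}$: \ $K\varphi\leftrightarrow(\varphi\wedge B\varphi)$
\item[] $L_{S5}$: \ $\neg K\varphi\rightarrow K\neg K\varphi$ \ and \ $B\varphi\rightarrow KB\varphi$
\item[] $L_{sym}$: \ $\varphi\rightarrow K\hat K\varphi$ \ and \ $(\varphi\wedge B\varphi\wedge\psi)\rightarrow K(\varphi\vee\hat B\psi)$
\end{itemize}
These schemes are valid on every belief frame if $K$ is interpreted, respectively, by the accessibility relation
\begin{equation}\label{rels}
\mathit{id}\cup R_B,\qquad\text{`lying in the same cell'},\qquad \mathit{id}\cup R_B\cup R_B^{-1}.
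\end{equation}

\begin{theorem}[Three definitions of knowledge]\label{three}
Let $L=\Base+\varGamma$, where $\square$ does not occur in $\varGamma$. Then $L$ determines $K$ iff it contains $L_{tb}$, $L_{S5}$ or $L_{sym}$. These three logics are pairwise incomparable.
\end{theorem}

\begin{proof}
On the ultrafilters of a model of $\Base$, put $UR_KV$ iff $Ka\in U$ always implies $a\in V$. As usual, $Ka\in U$ iff $a$ belongs to all $R_K$-successors of $U$, and $R_K$ contains $\mathit{id}\cup R_B$.

Clearly, $L_{tb}$ determines $K$. In a model of $L_{S5}$, $R_K$ is an equivalence relation containing $R_B$, so it relates any two worlds of a cell. It does not leave a cell, since $Kc=c$ for central $c$. Hence $L_{S5}$ determines $K$, as shown in \cite{hss2}. In a model of $L_{sym}$, $R_K$ is symmetric and so contains the third relation in (\ref{rels}). Suppose $(U,V)$ is not in that relation. Note that if $UR_BV$ fails, then $Ba\in U$ for some $a\notin V$, which can be taken central or the complement of a null element. Using this in both directions, together with $U\neq V$, we find $a$ and $b$ with $a\wedge Ba\wedge b\in U$ and $a\vee\hat Bb\notin V$. By the second axiom, $UR_KV$ fails. So $L_{sym}$ determines $K$ as well.

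On a cell with two inaccurate worlds the three relations are different. If one of the three logics were contained in another, it would therefore have two models with the same belief reduct.

Conversely, suppose $L$ determines $K$. We regard the finite $L$-models as frames with relations $R_B$ and $R_K$, and we say that $w$ \textit{sees} $v$ if $wR_Kv$. As $\square$ does not occur in $\varGamma$, this class of frames is closed under finite disjoint unions, generated subframes and p-morphic images. By Lemma \ref{basic}(ii), every automorphism of $R_B$ preserves $R_K$.

First, no world $w$ sees a world $v$ of another cell. Otherwise take the disjoint union of the frame with a copy of itself, and exchange the cell of $v$ with its copy. This preserves $R_B$, so $w$ would see the copy of $v$, which it does not. Hence every cell is itself an $L$-frame. Within a cell, every world sees itself and all accurate worlds. Permutations of the accurate worlds and of the inaccurate worlds preserve $R_B$. So $R_K$ is fixed on the cell by whether the following hold:
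\begin{itemize}
\item[(P1)] some (equivalently, each) accurate world sees some (each) inaccurate world;
\item[(P2)] some (equivalently, each) inaccurate world sees some (each) other inaccurate world.
\end{itemize}
Here (P1) concerns cells with at least one inaccurate world, and (P2) concerns cells with at least two.

Each property holds in all or in none of the one-cell $L$-frames that it concerns. For (P1), let $x_1$ be true exactly at the inaccurate worlds. Then all accurate worlds of all these frames have the same description. By Theorem \ref{main}(b) and Lemma \ref{descr}, they agree on $\hat Kx_1$. For (P2), let $x_1$ be true at exactly one inaccurate world, and argue in the same way with the other inaccurate worlds. A property that concerns no $L$-frame is counted as failing.

Suppose (P2) holds and (P1) fails.\footnote{This is the relation that Stalnaker \cite{sta} considers as the maximal extension of the relation for belief.} Take two copies of a cell with at least two inaccurate worlds. Map all accurate worlds to a single world, and the inaccurate worlds of the two copies to two further worlds $v_1$ and $v_2$, respectively. This is a p-morphism onto a single cell whose inaccurate worlds $v_1,v_2$ do not see each other, contrary to (P2).

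In the three remaining cases, all finite $L$-frames carry the same one of the relations (\ref{rels}): the first if both properties fail, the second if both hold, and the third if only (P1) holds. By the finite model property, $L$ contains the corresponding axioms.
\end{proof}

\begin{corollary}\label{two}
Let $L$ be as in Theorem \ref{three}, and suppose $L$ determines $K$.
\begin{enumerate}
\item If $L$ contains $K\varphi\rightarrow KK\varphi$, then $L$ contains $L_{tb}$ or $L_{S5}$.
\item If $L$ contains $B\varphi\rightarrow BK\varphi$, then $L$ contains $L_{tb}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the third relation in (\ref{rels}) is transitive, it equals the second. Now use the finite model property. (ii) In a finite frame, $B\alpha$ holds everywhere. So $K\alpha$ holds at all accurate worlds, and (P1) fails. Then (P2) fails too.
\end{proof}

For positively introspective knowledge with known beliefs, this yields a finite test. Each of the following frames is a single cell with exactly one accurate world. Every world sees itself and the accurate world. In addition:
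\begin{itemize}
\item[] $\mathcal{F}_1$ has one inaccurate world, and $R_K$ contains no further pair;
\item[] $\mathcal{F}_2$ has one inaccurate world, which is seen by the accurate world;
\item[] $\mathcal{F}_3$ has two inaccurate worlds $v,w$, and the only further pair is $(v,w)$;
\item[] $\mathcal{F}_4$ has two inaccurate worlds $v,w$, and the further pairs are $(v,w)$ and $(w,v)$.
\end{itemize}

\begin{corollary}
Let $L$ be the extension of $\Base$ by $K\varphi\rightarrow KK\varphi$, $B\varphi\rightarrow KB\varphi$ and a set $\varGamma$ of formulas without $\square$. Then $L$ determines $K$ iff $\varGamma$ is not valid in $\mathcal{F}_1$ or is valid in none of $\mathcal{F}_2,\mathcal{F}_3,\mathcal{F}_4$. For finite $\varGamma$, this is decidable.
\end{corollary}

\begin{proof}
All four frames validate the axioms other than $\varGamma$. The frame $\mathcal{F}_1$ refutes $L_{S5}$, and the others refute $L_{tb}$. By Theorem \ref{three} and Corollary \ref{two}(i), it remains to show that $\mathcal{F}_1$ validates $L$ if $L_{S5}\not\subseteq L$, and that one of the others does if $L_{tb}\not\subseteq L$.

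Suppose the value of a formula without $\square$ in some $L$-model lies outside an ultrafilter $U$. Since $Kc=Bc=c$ for central $c$, we may factor the reduct without $\square$ by the filter generated by the central elements of $U$, and then add $\square$ again. The result is an $L$-model in which the formula fails and $\hat B$ takes only the values $0$ and $1$. In such a model, $\hat Kb=1$ for every non-null $b$, and complements of null elements are non-null.

If negative introspection for $K$ fails, there is $u=\hat Ku$ different from $0$ and $1$. Then $u$ is null, and $u,\neg u$ are the atoms of a submodel with frame $\mathcal{F}_1$.

If the axiom of $L_{tb}$ fails, there is a null $a$ with $u:=\hat Ka\neq a$. If $u=1$, then $a,\neg a$ give $\mathcal{F}_2$. Otherwise $u=\hat Ku$ is null. Put
\begin{equation*}
d:=u\wedge\neg a\neq0,\quad a_1:=a\wedge\neg\hat Kd,\quad a_2:=a\wedge\hat Kd,\quad d_1:=\hat Ka_1\wedge\hat Kd.
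\end{equation*}
Then $\hat Kd=a_2\vee d$, $\hat Ka_1=a_1\vee d_1$ and $\hat Kd_1=d_1$. If $d_1\neq0$, then $d_1,a_1,\neg\hat Ka_1$ give $\mathcal{F}_3$. If $d_1=0$, then $u=a_1\vee\hat Ka_2$. So $d\le\hat Ka_2$ and $\hat Ka_2=\hat Kd$, and $a_2,d,\neg\hat Kd$ give $\mathcal{F}_4$.
\end{proof}

We finally show that Corollary \ref{list} depends on both introspection axioms for belief.

\begin{theorem}\label{sharp}
Suppose one of the two schemes in (v) is omitted from the definition of a logic. Then there is no finite set of logics determining $K$ such that every logic that extends $\mathit{S5BKE}$ and determines $K$ contains one of them.
\end{theorem}

\begin{proof}
We omit the corresponding condition on belief algebras; Lemma \ref{basic} is not affected. For $n\ge2$, let $W=\{s_0,\dots,s_n,t_0,\dots,t_n\}$. Let $R_B$ contain the pairs $(s_i,t_i)$ and, for $i\ge1$, $(s_i,t_{i-1})$. To get a serial transitive relation, add all pairs $(t_i,t_i)$. To get a serial Euclidean relation, add all pairs $(t_i,t_j)$. In both cases there is no non-trivial automorphism: the $s_i$ are the irreflexive worlds, and their edges form a path $s_0,t_0,s_1,\dots,t_n$.

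Arrange the $n+1$ blocks $(s_i,t_{i+1})$, with indices modulo $n+1$, in any of the $n!$ cyclic orders. This gives a cyclic permutation $\nu$ of $W$ with $(w,\nu(w))\notin\mathit{id}\cup R_B$ for all $w$. Let every $w$ see all worlds except $\nu(w)$. We obtain a model $\mathcal{M}_\nu$ of $\mathit{S5BKE}$ in which
\begin{equation*}
K(W\smallsetminus\{w\})=\{\nu^{-1}(w)\},
\end{equation*}
and $KX=\square X$ for all other $X$. A submodel containing one singleton therefore contains all of them, and in every proper submodel $K=\square$.

By Lemma \ref{basic}(iii), the models of the logic $L_\nu$ of $\mathcal{M}_\nu$ are the submodels of $\mathcal{M}_\nu$, up to isomorphism. Two of them with the same belief reduct have the same size. So either both satisfy $K=\square$, or both are isomorphic to $\mathcal{M}_\nu$, whose belief reduct has no non-trivial automorphism. In either case they are equal. Hence $L_\nu$ determines $K$.

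For $\nu\neq\nu'$, the models $\mathcal{M}_\nu$ and $\mathcal{M}_{\nu'}$ are different and have the same belief reduct. So no logic contained in both $L_\nu$ and $L_{\nu'}$ determines $K$. A set of logics as in the statement would thus need at least $n!$ members, for every $n$.
\end{proof}

\end{document}
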